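# On fixed cost flows: tight hardness in terms of the largest capacity

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Minimum Edge Cost Flow Problem (MECF) one seeks a maximum flow and pays a fixed price for every edge that it uses. If the capacities are integers bounded by $U$, one min-cost flow computation gives a $U$-approximation. Even, Kortsarz and Slany ruled out the ratio $2^{\log^{1-\gamma} n}$ for capacities in $\{1,\mathrm{poly}(n)\}$, assuming that NP has no quasi-polynomial time algorithms.

We show that the ratio $U$ is optimal. For every constant integer $U\ge 2$ and every constant $\epsilon>0$, MECF has no $(1-\epsilon)U$-approximation unless $P=NP$. The same bound holds for $U$ as large as $2^{\log^{1-\gamma} n}$, for every constant $\gamma>0$, unless $NP=ZPP$. Both results hold with uniform prices and capacities in $\{1,U\}$, in directed acyclic networks and in undirected networks.

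Even *et al.* asked whether a strong lower bound also holds for the version with infinite edge capacities (ICF). We show that it does in directed networks. Unless $P=NP$, directed ICF has no $2^{\log^{1-\gamma} n}$-approximation, even in acyclic networks with unit prices, supplies and demands.

# 1 Introduction

## 1.1 Problems

In a fixed cost flow problem, the price of an edge is paid once if the edge carries any flow. The Minimum Edge Cost Flow Problem (MECF) asks for a cheapest maximum flow in this model. It is also studied as single-pair capacitated network design.

With unit capacities, MECF is the ordinary min-cost flow problem. With capacities up to $U$, as many as $U$ units may share the price of an edge. An algorithm that ignores this possibility loses a factor of at most $U$. We ask whether an efficient algorithm can gain anything from sharing in the worst case.

In the Infinite Capacities version (ICF), the edges are uncapacitated. The only limits are the supplies of the sources and the demands of the sinks.

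## 1.2 Applications

Replacing fixed prices by linear costs is a classical heuristic, going back to Balinski's work on fixed cost transportation [B61]. The pure form of that problem is ICF with every edge leading from a source to a sink. Our results determine its approximability in terms of the largest supply or demand.

Another special case, ICF in acyclic networks with unit prices, arises in shift design (see [EKS05]). Our lower bound for directed ICF holds for this class.

## 1.3 Previous Results

Krumke *et al.* [KNS+98] gave a logarithmic lower bound for MECF and analyzed the min-cost flow algorithm. Even *et al.* [EKS05, Theorem 9.1] excluded the ratio $2^{\log^{1-\gamma} n}$ in directed networks, unless $NP\subseteq DTIME(n^{\mathrm{polylog}\, n})$. Their instances have uniform prices and capacities in $\{1,\mathrm{poly}(n)\}$. Chakrabarty *et al.* [CCKK15] obtained the same ratio independently, and Label-Cover hardness was extended to undirected networks in [CKLN13]. These bounds do not match the upper bound $U$.

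The analogous question for Min-Rep, where the degree plays the role of $U$, was studied by Laekhanukit [L14]. Manurangsi [M19] settled it up to a logarithmic factor.

The lower bounds we know for directed ICF come from the Directed Steiner Tree Problem. Chen *et al.* [CLL25] transferred such bounds to pure fixed cost transportation. Recent bounds for Directed Steiner Tree are superpolylogarithmic. For example, [DST26] proves a bound of $2^{c(\log n/\log\log n)^{5/9}}$ under the Almost-ETH hypothesis.

## 1.4 Results

Our main result, Theorem 6.1, is that MECF with uniform prices and capacities in $\{1,U\}$ has no $(1-\epsilon)U$-approximation. For constant $U$ the assumption is $P\neq NP$. For instance, with capacities 1 and 2 the threshold is exactly 2. For growing $U\le 2^{\log^{1-\gamma} n}$ the assumption is $NP\ne ZPP$. Under that assumption, the ratio of [EKS05] is therefore attained with the smallest capacities possible, up to a factor arbitrarily close to 1.

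Theorem 7.1 answers, for directed networks, the question raised in [EKS05, Section 9]. Unless $P=NP$, directed ICF has no $2^{\log^{1-\gamma} n}$-approximation. Since ICF is a special case of MECF, this ratio is NP-hard for MECF too. Theorem 7.2 carries the threshold $U$ over to transportation instances, under the assumptions of Theorem 6.1.

We do not obtain a lower bound that is polynomial in $n$, and we prove nothing about undirected ICF. Randomness is used only to find one sparse graph when $U$ is not constant.

A reduction from a two-prover game cannot directly give the factor $U$, because a flow can share perfectly on one of the two sides. The main new ingredient is a product of networks (Lemma 5.3) that forces poor sharing almost everywhere along the flow paths. It is related in purpose to the multilayered games of Dinur *et al.* [DGKR05], and in form to self-improvement by substitution [KMR97]. Other borrowed ideas are credited where they are used.

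**Organization.** Section 2 defines the problems and Section 3 collects tools. Section 4 proves hardness for a layered labeling problem. Section 5 turns its instances into networks and defines their product. Section 6 proves the main theorem, and Section 7 treats ICF.

# 2 Problem definitions

The value of a flow $f$ is denoted by $|f|$. The flow *uses* an edge if it sends a nonzero amount along it. Its *price* is the sum of the prices of the edges it uses.

**The Minimum Edge Cost Flow Problem (MECF).**

**Instance:** A directed or undirected graph on $n$ vertices, integral edge capacities, nonnegative edge prices $p(e)$, a source $s$ and a sink $t$.

**Goal:** Find a maximum $st$-flow of minimum price.

**The Infinite Capacities Problem (ICF).**

**Instance:** A graph on $n$ vertices with edge prices and infinite capacities, sources with integral supplies, sinks with integral demands, and an integer $x$.

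**Goal:** Find a cheapest flow of value $x$ from the sources to the sinks that exceeds no supply and no demand.

U-ICF is the case in which all supplies and demands equal 1. A *transportation instance* is a directed ICF instance in which every edge leads from a source to a sink, and the total supply and total demand both equal $x$.

# 3 Preliminaries

Logarithms are to base 2, and approximation algorithms are deterministic and run in polynomial time. The size of a SAT formula is denoted by $\nu$. We always assume that $\nu$ is sufficiently large in terms of the constants involved.

## 3.1 The upper bound

The following claim is standard (cf. [B61, KNS+98]).

**Claim 3.1** *MECF with capacities at most $U$ admits a $U$-approximation. So do transportation instances with supplies and demands at most $U$.*

**Proof:** Compute an integral flow $f$ of the required value that minimizes $\sum_e p(e)f(e)$. Its price is at most this sum. An optimal solution carries at most $U$ units on each edge, so the sum is at most $U$ times the optimal price. ∎

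## 3.2 Three known theorems

The first is the PCP theorem, with its error reduced by expander walks.

**Theorem 3.2** [AS98, ALM+98, IZ89] *SAT has a polynomial-time verifier that uses $O(\log\nu)$ random bits and nonadaptively reads $b=O(\log\nu)$ bits of a proof of polynomial length. A satisfiable formula has a proof that is always accepted. For an unsatisfiable formula, every proof is accepted with probability at most $1/\nu$.*

The second is the line-point test of Arora and Sudan [AS03], in the form of [HKSS23, Theorem 1.5]. Let $\mathbb F$ be a field with $q$ elements and let $\mu\ge2$. Fix an affine parametrization $\lambda:\mathbb F\to\mathbb F^\mu$ of every line. A *flag* is a pair $(\lambda,z)$ with $z\in\mathbb F$. Degree always means total degree.

**Theorem 3.3** *There is a constant $\tau>0$ such that the following holds whenever $2(d/q)^\tau<\beta\le1$. Let $A:\mathbb F^\mu\to\mathbb F$, and let every line $\lambda$ have a univariate polynomial $P_\lambda$ of degree at most $d$. If $P_\lambda(z)=A(\lambda(z))$ for at least a $\beta$ fraction of the flags, then some polynomial of degree at most $d$ agrees with $A$ on at least a $\beta/2$ fraction of $\mathbb F^\mu$.*

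The third is the mixing lemma for powers of explicit constant degree expanders (see [HLW06]).

**Theorem 3.4** *For every $0<\xi\le1/2$ there is an integer $D\le\xi^{-O(1)}$ with the following property. For every $k\ge1$, one can construct in time $\mathrm{poly}(k,D)$ a $D$-regular bipartite multigraph with $k$ vertices on each side, in which any two sets $A,A'$ on opposite sides are joined by at most*
$$D\left(|A||A'|/k+\xi\sqrt{|A||A'|}\right)$$
*edges.*

We call such a graph a $\xi$-*expander*.

## 3.3 A list-decoding lemma

The next lemma follows from Theorem 3.3 by a standard argument (cf. [AS03, HKSS23]).

**Lemma 3.5** *There is a positive integer $c_0$ such that the following holds for integers $d,K\ge1$ and $L\ge2$ with $q\ge(dKL)^{c_0}$. Suppose that every point of $\mathbb F^\mu$ lists at most $L$ values, and every line lists at most $K$ polynomials of degree at most $d$.*

*Then there are a set $\mathcal Q$ of at most $8KL^4$ polynomials of degree at most $d$, and a set of exceptional flags of density at most $1/L^2$, with the following property. If $(\lambda,z)$ is not exceptional, $\lambda$ lists $g$, and $\lambda(z)$ lists $g(z)$, then $g(z)=Q(\lambda(z))$ for some $Q\in\mathcal Q$.*

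**Proof:** Let $\beta=1/(KL^3)$. Cover the point lists by $L$ functions $A$ and the line lists by $K$ tables $P$. All estimates below hold when $c_0$ is large.

Fix $A$, and let $\mathcal Q_A$ consist of the polynomials of degree at most $d$ that agree with $A$ on at least a $\beta/4$ fraction of the points. Two distinct polynomials agree on at most a $d/q$ fraction. So if $\mathcal Q_A$ contains $j$ polynomials, inclusion-exclusion gives $j\beta/4-j^2d/(2q)\le1$. This fails for $j=\lceil8/\beta\rceil$, and hence $|\mathcal Q_A|\le8/\beta$.

Call a point *explained* if $A$ agrees there with a member of $\mathcal Q_A$. Obtain $A'$ by giving the explained points independent uniform values. A fixed polynomial matches at least $\beta q^\mu/4$ of these values with probability at most
$$(4e/(\beta q))^{\beta q^\mu/4}\le q^{-\beta q^\mu/8}.$$
There are at most $q^{(d+1)^\mu}$ polynomials of degree at most $d$. So we may fix $A'$ for which none of them has that many matches.

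Suppose that a table $P$ agrees with $A$ at an unexplained point for at least a $\beta$ fraction of the flags. It agrees with $A'$ on these flags too. By Theorem 3.3, some $Q$ agrees with $A'$ on at least $\beta q^\mu/2$ points. More than $\beta q^\mu/4$ of these points are unexplained, and there $A'=A$. Thus $Q\in\mathcal Q_A$, which makes them explained, a contradiction.

Take $\mathcal Q=\bigcup_A\mathcal Q_A$ and sum the errors over the $KL$ pairs $(A,P)$. ∎

# 4 A hardness result for chains

In this section we introduce a labeling problem that takes the place of the two-prover game. It is the reason that our reductions run in polynomial time for large $U$.

A *chain* of length $T$ has layers of variables $V_1,\dots,V_T$. The layers $V_i$ and $V_{i+1}$ are joined by a nonempty biregular bipartite multigraph $E_i$. Every variable has a set of labels, and every edge has a relation that specifies the allowed pairs of labels. All of these are given explicitly. The chain is *satisfiable* if some labeling obeys every relation.

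An $L$-*listing* gives each variable a list of at most $L$ of its labels. A *route* is a path that visits $V_1,\dots,V_T$ in order, together with listed labels for its variables that obey the relations on its edges. The *weight* of an edge set $E'$ is $\sum_i|E'\cap E_i|/|E_i|$. The chain is $L$-*blocked* if, for every $L$-listing, some edge set of weight at most $1/L$ meets all routes. An $L$-blocked chain is also $L'$-blocked for $1\le L'\le L$.

**Theorem 4.1** *For every constant $0<\gamma<1$ there is a polynomial-time reduction from SAT to chains of constant length. Satisfiable formulas yield satisfiable chains. Unsatisfiable formulas yield $2^{\log^{1-\gamma}\nu}$-blocked chains.*

The proof uses the recursive degree reduction of Dinur *et al.* [DFK+11] and curves through the queries, as in [ALM+98]. Here the tests must be arranged one after another, since a unit of flow cannot branch.

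**Notation.** Fix an integer $R\ge1$ with $1/(R+1)<\gamma$. For $0\le j\le R$, put
$$m=\lceil(\log\nu)^{1/(R+1)}\rceil,\qquad h_j=2^{m^j},\qquad d_j=2mh_j,\qquad \bar d_j=2mh_j^3 .$$
Let $L=h_R$, and let $\mathbb F$ have $q=L^{c_0(10R+20)}$ elements. Then
$$\sqrt L\ge2^{\log^{1-\gamma}\nu},\qquad L=\nu^{o(1)},\qquad L^m\ge\nu,\qquad q^m=\nu^{O(1)},\qquad \bar d_j\le L^4 .$$

An *accident* for two sets of univariate polynomials is a field element at which two different polynomials, one from each set, agree. The sets below have at most $L^{5R+6}$ members, each of degree at most $L^5$. Two such sets have at most $L^{10R+17}$ accidents. This is at most a $1/L^2$ fraction of any set of $q/2$ or more field elements.

## 4.1 Carrying a polynomial along a chain

**Lemma 4.2** *Let $0\le j\le R$, and let $I,J\subseteq\mathbb F$ be nonempty. One can construct in polynomial time a chain $\mathcal C_j(I,J)$ whose length depends only on $j$. Its first layer is $I$, its last layer is $J$, and both have labels in $\mathbb F$. It has the following properties.*

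1. *For every polynomial $g$ of degree at most $d_j$, some satisfying labeling gives every end variable $z$ the label $g(z)$.*
2. *For every $L$-listing there are a set $\mathcal G$ of at most $L^{5j+1}$ polynomials of degree at most $\bar d_j$, and a set of marked edges of weight at most $4^j/L$, such that the following holds. If a route from $z\in I$ to $z'\in J$ has no marked edge, then its end labels are $g(z)$ and $g(z')$ for a single $g\in\mathcal G$.*

**Proof:** For $j=0$, use one middle variable whose labels are the polynomials of degree at most $d_0=4m$. Join it to every end variable $z$ by an edge that checks the value at $z$. There are $q^{4m+1}$ labels, and $\mathcal G$ is the list of the middle variable.

We pass from $j$ to $j+1$. Write $h=h_j$ and define
$$\phi(y)=(y,y^h,\dots,y^{h^{2m-1}})\in\mathbb F^{2m}.$$
We have $d_{j+1}=2mh^m<h^{2m}$. Writing exponents in base $h$ shows that every $g$ of degree at most $d_{j+1}$ equals $Q\circ\phi$ for some $Q$ of degree at most $d_j$. Conversely, if $Q$ has degree at most $\bar d_j$, then $Q\circ\phi$ has degree at most $2mh^{2m+3}\le\bar d_{j+1}$.

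The new chain has the following seven stages. Copies within a stage are placed side by side, and each copy has an associated affine map $\lambda$.

1. The layer $I$.
2. A copy of $\mathcal C_j(\{0\},\mathbb F\setminus\{0\})$ for every $y\in I$ and $v\in\mathbb F^{2m}$, with $\lambda(z)=\phi(y)+zv$.
3. A layer $X=\mathbb F^{2m}$ with labels in $\mathbb F$.
4. A copy of $\mathcal C_j(\mathbb F,\mathbb F)$ for every line $\lambda$ of $\mathbb F^{2m}$.
5. A layer $X'=\mathbb F^{2m}$ with labels in $\mathbb F$.
6. A copy of $\mathcal C_j(\mathbb F\setminus\{0\},\{0\})$ for every $y\in J$ and $v\in\mathbb F^{2m}$, with $\lambda(z)=\phi(y)+zv$.
7. The layer $J$.

Consecutive stages are joined by equality edges. An end variable $z$ of a copy that faces $X$ or $X'$ is joined to the point $\lambda(z)$. An end variable $0$ that faces $I$ or $J$ is joined to $y$. All these graphs are biregular, because $v\mapsto\phi(y)+zv$ is a bijection for $z\ne0$ and all points lie on equally many lines. The size grows by a factor of $q^{O(m)}$.

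For the first property, write $g=Q\circ\phi$. Label $X$ and $X'$ by $Q$, and label every copy according to $Q\circ\lambda$.

For the second, fix an $L$-listing and mark edges in three steps.

- Apply the induction hypothesis to each copy. This gives the copy a set $\mathcal G_\lambda$. The marked edges have total weight at most $3\cdot4^j/L$.
- Apply Lemma 3.5 to the lists of $X$ and the sets $\mathcal G_\lambda$ of stage 4. This gives a set $\mathcal Q$ of at most $L^{5j+6}$ polynomials of degree at most $\bar d_j$. Mark the edges between stages 3 and 4 that correspond to exceptional flags.
- Mark the edge between an end variable $z$ of a copy and a point of $X$ or $X'$ whenever $z$ is an accident for $\mathcal G_\lambda$ and $\{Q\circ\lambda:Q\in\mathcal Q\}$.

The total weight is at most $3\cdot4^j/L+5/L^2\le4^{j+1}/L$.

Consider an unmarked route from $y\in I$ to $y'\in J$. It passes through points $u\in X$ and $u'\in X'$, and through three copies with maps $\lambda_1,\lambda_2,\lambda_3$. In the $i$th copy, a single $g_i\in\mathcal G_{\lambda_i}$ gives both end labels.

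By the second step, the label of $u$ is $Q(u)$ for some $Q\in\mathcal Q$. By the third step, $g_1=Q\circ\lambda_1$ and $g_2=Q\circ\lambda_2$. So the label of $u'$ is $Q(u')$, and the third step gives $g_3=Q\circ\lambda_3$. The end labels of the route are therefore $g_1(0)=Q(\phi(y))$ and $g_3(0)=Q(\phi(y'))$. Take $\mathcal G=\{Q\circ\phi:Q\in\mathcal Q\}$. ∎

## 4.2 Proof of Theorem 4.1

**Proof:** Use the verifier of Theorem 3.2. Choose $H\subseteq\mathbb F$ with $|H|=\lceil\sqrt L\rceil$. Identify the positions of the proof with points of $H^\mu$, where $\mu=O(m)$.

Fix distinct $z_1,\dots,z_b\in\mathbb F$. Put $Z(z)=\prod_i(z-z_i)$ and $I=\mathbb F\setminus\{z_1,\dots,z_b\}$. For a random string $\rho$, let $\kappa_\rho$ be the curve of degree less than $b$ that maps $z_i$ to the $i$th query. For $v\in\mathbb F^\mu$, let
$$\kappa_{\rho,v}(z)=\kappa_\rho(z)+Z(z)v .$$
For $\alpha\in\{0,1\}^b$, let $g_\alpha$ be the polynomial of degree less than $b$ with $g_\alpha(z_i)=\alpha_i$.

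The chain has three stages.

1. A copy of $\mathcal C_R(\{0\},\mathbb F)$ for every line $\lambda$ of $\mathbb F^\mu$.
2. A layer $X=\mathbb F^\mu$ with labels in $\mathbb F$, joined to stage 1 by equality edges as before.
3. A copy of $\mathcal C_R(I,\{0\})$ for every pair $(\rho,v)$. Each label in this copy is extended by a *tag*, which is an answer vector $\alpha$ that the verifier accepts on $\rho$. The edges of the copy also require equal tags.

The first-layer variable $z$ of the copy $(\rho,v)$ is joined to the point $\kappa_{\rho,v}(z)$ of $X$. This edge allows the label $a$ of the point together with the label $(a',\alpha)$ exactly when $a=g_\alpha(z)+Z(z)a'$. These edges form a biregular graph, because $Z(z)\ne0$ on $I$. The chain has constant length and polynomial size.

Suppose that the formula is satisfiable. Extend a proof that is always accepted to a polynomial $Q$ of degree at most $\mu|H|$, and use $Q$ to label stages 1 and 2. Let $\alpha$ be the answer vector on $\rho$. Then $Q\circ\kappa_{\rho,v}=g_\alpha+Zg$ for some $g$ of degree at most $b\mu|H|\le d_R$. Label the copy $(\rho,v)$ according to $g$, with tag $\alpha$. This satisfies the chain.

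Suppose that the formula is unsatisfiable, and fix an $L$-listing. Mark edges as follows.

- Apply Lemma 4.2 to all copies, ignoring tags. The weight marked is at most $2\cdot4^R/L$.
- Apply Lemma 3.5 to stages 1 and 2. This gives a set $\mathcal Q$ of at most $L^{5R+6}$ polynomials. Mark the edges of the exceptional flags.
- The *candidates* of a copy $(\rho,v)$ are the polynomials $g_\alpha+Zg$, where $g$ lies in its set $\mathcal G$ and $\alpha$ is one of the at most $L$ tags listed at its unique last variable. Mark the edge from $X$ to its variable $z$ if $z$ is an accident for the candidates and $\{Q\circ\kappa_{\rho,v}:Q\in\mathcal Q\}$.
- For $Q\in\mathcal Q$, let $\pi_Q$ be the proof that has a 1 exactly where $Q$ equals 1. Mark all edges from $X$ to the copy $(\rho,v)$ if some $\pi_Q$ is accepted on $\rho$. These edges have weight at most $|\mathcal Q|/\nu\le1/L^2$.

The total weight is $O(1/L)$, which is at most $1/\sqrt L$.

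Assume that there is an unmarked route, and let it end in the copy $(\rho,v)$ with tag $\alpha$. Its label at its point $u\in X$ is $Q(u)$ for some $Q\in\mathcal Q$. That label is also the value of a candidate $g_\alpha+Zg$ at the variable $z$ through which the route enters the copy. Since $z$ is not an accident, $Q\circ\kappa_{\rho,v}=g_\alpha+Zg$. Evaluating at $z_1,\dots,z_b$ shows that $\pi_Q$ answers $\alpha$ on $\rho$. So $\pi_Q$ is accepted on $\rho$, and the route has a marked edge after all.

Hence the chain is $\sqrt L$-blocked. ∎

# 5 Blocks and their products

In this section we construct networks in which, for an unsatisfiable formula, almost all of the load lies on lightly loaded edges.

## 5.1 Motivation

A blocked chain forces most flow paths through one lightly loaded edge out of $T$. That is not enough for a tight bound, since the other $T-1$ edges may be shared perfectly.

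We therefore substitute a whole network for each of these edges, and repeat. If the inner network had a single entrance, a small flow could gather there and share perfectly again. So we give it many entrances and bound how far a path can drift among them. The outer network is then chosen strong enough to absorb this drift.

**Definition 5.1** A *block* is an acyclic network with $k$ *inputs*, which have no entering edges, and $k$ *outputs*, which have no leaving edges. Both are numbered $1,\dots,k$. Certain edges are *hubs* and have infinite capacity. The other edges have integral capacities. Every block comes with a positive integer $W$, its *width*.

A flow in a block is a weighted collection of input-output paths that obeys the capacities. The *load* of a hub is the flow through it.

1. The block has *length* $\ell$ if every input-output path contains exactly $\ell$ hubs.
2. It has *spread* $\Delta$ if every input reaches at most $\Delta$ outputs, and every hub and every output is reachable from at most $\Delta$ inputs.
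3. A flow is *full* if every input sends $W$, every output receives $W$, and every hub has load $0$ or $W$.
4. The block is $(a,\eta)$-*thin* if, for every flow and every set $M$ of hubs, the paths containing more than $a$ hubs of $M$ carry at most $\eta W|M|$ in total.

## 5.2 From chains to blocks

**Lemma 5.2** *Fix $T_0\ge2$ and let $T=2T_0+1$. There is a constant $c$ with the following property. Given a chain of length $T_0$ and $0<\eta\le1/2$, one can construct a block $G_\eta$ in time polynomial in $1/\eta$ and the size of the chain. It has length $T$, a width $D\le\eta^{-c}$ that depends only on $\eta$ and $T_0$, and spread $D^T$.*

*If the chain is satisfiable, then $G_\eta$ has a full flow. If the chain is $\eta^{-c}$-blocked, then $G_\eta$ is $(T-1,\eta)$-thin.*

**Proof:** Let $\Lambda=\lceil(2/\eta)^{T+2}\rceil$ and $\xi=1/(4T_0\Lambda^2)$. Let $D$ be the degree of the $\xi$-expanders. Choose $c$ so that both $D$ and $4T_0\Lambda^3$ are at most $\eta^{-c}$.

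*Making the chain regular.* We use expander replacement [PY91]. First duplicate the edges of each $E_i$ uniformly, so that all $E_i$ have the same size $k$. This takes polynomial time because $T_0$ is constant.

Replace every $v\in V_i$ by $k/|V_i|$ left copies and as many right copies. Join them by a $\xi$-expander of equality edges. Attach the old edges entering $v$ to distinct left copies, and those leaving $v$ to distinct right copies. Give every old edge multiplicity $D$.

Finally, add a new first layer of $k$ variables with one label each. Join it to the next layer by a $\xi$-expander whose edges allow all pairs. The result has $T$ layers of size $k$, and all its graphs are $D$-regular. It is satisfiable if the original chain is.

We claim that it is $\Lambda$-blocked if the original chain is $4T_0\Lambda^3$-blocked. Fix a $\Lambda$-listing and an old variable $v$. Let $\alpha_a$ and $\alpha'_a$ be the fractions of its left and right copies that list $a$. Both $\sum_a\alpha_a$ and $\sum_a\alpha'_a$ are at most $\Lambda$. Call $a$ *popular* if $\alpha_a\ge\xi$. There are at most $\Lambda/\xi=4T_0\Lambda^3$ popular labels.

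Mark an edge in the expander of $v$ if its ends list a common unpopular label. The fraction marked is at most
$$\sum_a\left(\xi\alpha'_a+\xi\sqrt{\alpha_a\alpha'_a}\right)\le2\xi\Lambda .$$
So the total marked weight is at most $1/(2\Lambda)$. An unmarked route gives a route of the original chain with popular labels. All such routes are met by old edges of weight at most $1/(2\Lambda)$. The claim follows.

*The block.* The construction is a layered version of the reduction in [EKS05], applied to the regular chain.

- For every variable $v$ and label $a$, create a hub $(v,a)$ with two new endpoints.
- For every chain edge $e=(u,v)$ and label $a$ of $u$, create a vertex $[e,a]$. Add a unit edge from the head of $(u,a)$ to $[e,a]$.
- Add a unit edge from $[e,a]$ to the tail of $(v,a')$ whenever $e$ allows $(a,a')$.
- The inputs are the tails of the first-layer hubs. Every last-layer variable has one output, entered by edges of capacity $D$ from the heads of its hubs.

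The length and spread are as stated. A satisfying labeling gives a full flow, with one unit for every chain edge.

*Thinness.* Assume that the regular chain is $\Lambda$-blocked. Suppose that a flow of value greater than $\eta D|M|$ uses only hubs of $M$.

Every chain edge leaving the first layer carries at most one unit. Expansion therefore gives $\eta D|M|<D(|M|^2/k+\xi|M|)$. Since $\xi\le\eta/2$, we get $|M|>\eta k/2$.

While some hub has a positive load below $\eta D/2$, delete the paths through it. The remaining value exceeds $\eta D|M|/2>\eta^2Dk/4$. At every variable, list the labels whose hubs still carry flow.

If the lists in one layer have size at most $i$, then each chain edge leaving that layer carries at most $i$ units. Each variable in the next layer receives at most $Di$ units, so its list has size at most $2i/\eta$. By induction, $(2/\eta)^T$ bounds all list sizes and the flow on every chain edge.

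The remaining paths are thus routes of a $\Lambda$-listing. Some set of at most $Dk/\Lambda$ chain edges meets all of them. Their value is at most $(2/\eta)^TDk/\Lambda\le\eta^2Dk/4$, a contradiction. ∎

## 5.3 The product

Let $G$ be a block from Lemma 5.2, of length $T$ and width $D$. Let $B$ be a block with $k$ inputs, length $\ell$, width $W$ and spread $\Delta$. Call the numbers $1,\dots,k$ *sites*. The block $G\circ B$ is defined as follows.

1. For every site $y$, take a copy of $G$, delete its hubs, and multiply its capacities by $W$.
2. For every hub $g$ of $G$, take a copy $B_g$ of $B$ and multiply its capacities by $D$.
3. Identify input $y$ of $B_g$ with the tail of $g$ at site $y$. Identify output $y$ of $B_g$ with the head of $g$ at site $y$.

The inputs and outputs of $G\circ B$ are those of the copies of $G$. Its hubs are those of the copies $B_g$. Its width is $DW$.

**Lemma 5.3** *The block $G\circ B$ has length $T\ell$ and spread $(D\Delta)^T$. If $G$ and $B$ have full flows, then so does $G\circ B$. If $G$ is $(T-1,\eta_G)$-thin and $B$ is $(a,\eta_B)$-thin, then $G\circ B$ is*
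$$\left((T-1)a,\ \eta_B+\Delta^{2T}\eta_G\right)\text{-thin.}$$

**Proof:** An input-output path projects to an input-output path of $G$, and crosses one copy of $B$ in each of the $T$ layers. Its site changes only inside these copies. The possible changes are the same in every copy, and each site has at most $\Delta$ successors and at most $\Delta$ predecessors. Also, a hub of $B_g$ is reachable from at most $\Delta$ inputs of $B_g$. This gives two facts.

(i) The paths that start at a given site can meet a given vertex of $G$ at no more than $\Delta^T$ sites.

(ii) A given hub or output of $G\circ B$ is reachable from inputs at no more than $\Delta^T$ sites.

The claims on length and spread follow.

For a full flow, use $W$ times the full flow of $G$ at every site. In each $B_g$ for which $g$ has load $D$, use $D$ times the full flow of $B$.

For thinness, fix a flow and a hub set $M$. A path with more than $(T-1)a$ hubs of $M$ is of one of two kinds. Either it has more than $a$ of them in one copy of $B$, or it has at least one in each of its $T$ copies.

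The flow inside $B_g$, divided by $D$, is a flow in $B$. So the paths of the first kind carry at most
$$\sum_g D\,\eta_BW\,|M\cap B_g|=\eta_BDW|M| .$$

Group the paths of the second kind by their starting site $y$. Let $M_y$ be the set of hubs $g$ of $G$ such that some hub of $M\cap B_g$ is reachable from an input at site $y$. By (ii), $\sum_y|M_y|\le\Delta^T|M|$.

Project the group of $y$ to $G$ and divide it by $W\Delta^T$. By (i), the result is a flow in $G$. It uses only hubs of $M_y$, so its value is at most $\eta_GD|M_y|$. Hence the paths of the second kind carry at most
$$\sum_yW\Delta^T\cdot\eta_GD|M_y|\le\Delta^{2T}\eta_GDW|M| .$$
Adding the two bounds proves the lemma. ∎

## 5.4 Iterating the product

In a block of length $\ell$, the loads of all hubs under a flow $f$ add up to $\ell|f|$.

**Lemma 5.4** *Let $0<\gamma,\delta<1$ be constants. Given a formula and a number $\theta$ with $2\le1/\theta\le2^{\log^{1-\gamma}\nu}$, one can construct in polynomial time a block of constant length $\ell$. Its finite capacities and its width $W$ are at most $\theta^{-O(1)}$, and $W$ does not depend on the formula. Moreover:*

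1. *If the formula is satisfiable, then the block has a full flow.*
2. *Otherwise, in every flow $f$, the hubs of load greater than $\theta W$ have total load at most $2\delta\ell|f|$.*

**Proof:** Take the chain of Theorem 4.1 for $\gamma/2$, and let $T$ be as in Lemma 5.2. Choose a constant $r$ with $(1-1/T)^r\le\delta$. Put $\ell=T^r$ and $\eta=\delta\theta/\ell$.

Let $B_0$ be a single hub, with width 1 and spread $\Delta_0=1$. It has a full flow and is $(1,0)$-thin. For $j=1,\dots,r$, define
$$\eta_j=\frac{\eta}{r\Delta_{j-1}^{2T}},\qquad B_j=G_{\eta_j}\circ B_{j-1},\qquad \Delta_j=(D_j\Delta_{j-1})^T,$$
where $D_j$ is the width of $G_{\eta_j}$.

Since $r$ is constant, all of $1/\eta_j$, $D_j$ and $\Delta_j$ are at most $\theta^{-O(1)}$. So $B_r$ has polynomial size, and its width is $W=\prod_jD_j$. For a satisfiable formula it has a full flow.

For an unsatisfiable formula, the chain is $\eta_j^{-c}$-blocked for every $j$, because $\theta^{-O(1)}\le2^{\log^{1-\gamma/2}\nu}$. By Lemmas 5.2 and 5.3, $B_r$ is $((T-1)^r,\eta)$-thin. Let $M$ be the set of hubs of load greater than $\theta W$. Then $W|M|\le\ell|f|/\theta$. The total load on $M$ is at most
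$$(T-1)^r|f|+\ell\cdot\eta W|M|\le2\delta\ell|f| .$$
∎

# 6 A tight hardness result for MECF

In this section we prove that Claim 3.1 cannot be improved by any constant factor.

**Theorem 6.1** *Let $0<\epsilon,\gamma<1$ be constants. Consider MECF with uniform edge prices and capacities in $\{1,U\}$, either in directed acyclic networks or in undirected networks.*

1. *For every constant integer $U\ge2$, there is no $(1-\epsilon)U$-approximation unless $P=NP$.*
2. *Let $U=U(n)$ be an integer computable in time $\mathrm{poly}(n)$, with $2\le U(n)\le2^{\log^{1-\gamma} n}$. Then there is no $(1-\epsilon)U$-approximation unless $NP=ZPP$.*

## 6.1 A sparse layered graph

Lemma 5.4 makes most loads small relative to $W$. We now convert a small relative load into an almost complete absence of sharing. The tool is the classical fact that small subsets of a random regular graph span few edges. Random sparsification is used for a similar purpose in [T01, L14, M19].

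Let $\omega\ge4$ be an integer, and put $\delta=1/\omega$ and $\sigma=(72\omega U)^{-\omega}/(6U)$. A *gadget* has $\omega$ layers of $W$ nodes, with $U$ perfect matchings between consecutive layers. It is *sparse* if every set of $i\le\sigma W$ nodes spans at most $(1+\delta)i$ edges, counted with multiplicity.

**Lemma 6.2** *A gadget with independent uniformly random matchings is sparse with probability at least $2/3$.*

**Proof:** Fix a set of $i$ nodes, where $1\le i\le\sigma W$. Reveal the at most $Ui$ forward edges of its nodes one by one. Each ends in the set with conditional probability at most $i/(W-i)\le2i/W$. The probability that at least $j=\lceil(1+\delta)i\rceil$ of them do so is at most
$$\binom{Ui}{j}\left(\frac{2i}{W}\right)^j\le\left(\frac{6Ui}{W}\right)^{(1+\delta)i}.$$
There are at most $(3\omega W/i)^i$ sets of size $i$. Together they contribute at most
$$\left(18\omega U\,(6Ui/W)^\delta\right)^i\le4^{-i}$$
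to the failure probability. The sum over $i$ is at most $1/3$. ∎

## 6.2 The network

**Lemma 6.3** *Let $0<\epsilon,\gamma<1$ be constants. Given a formula and an integer $2\le U\le2^{\log^{1-\gamma}\nu}$, a randomized polynomial-time algorithm constructs an acyclic $st$-network $N$ and positive integers $F$ and $\Gamma$. The edges of $N$ are* gates *of capacity $U$ and* wires *of capacity 1. The following hold.*

1. *If the formula is satisfiable, then some flow of value $F$ uses exactly $\Gamma F/U$ gates.*
2. *Otherwise, with probability at least $2/3$, every flow $f$ uses at least $(1-\epsilon)\Gamma|f|$ gates.*

*For constant $U$ the construction can be made deterministic, and the second property then always holds.*

**Proof:** Let $\omega=\lceil4/\epsilon\rceil$ and $\theta=\sigma/(\omega U)$, so that $1/\theta\le U^{O(1)}$. Apply Lemma 5.4 with $\gamma/2$, $\delta$ and $\theta$. Let the resulting block have $k$ inputs, length $\ell$ and width $W$.

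Draw one random gadget. If $U$ is constant, then so is $W$, and a sparse gadget can be found by exhaustive search instead. Modify the block as follows.

1. Multiply its capacities by $U$. Join $s$ to every input, and every output to $t$, by edges of capacity $UW$.
2. Replace every hub by a copy of the gadget. Each node becomes a gate with two new endpoints. Each matching edge becomes a unit edge from the head of a gate to the tail of a gate in the next layer.
3. Join the tail of the hub to the tails of its first-layer gates, and the heads of its last-layer gates to the head of the hub. These edges have capacity $U$.
4. Replace every edge that is not a gate by as many disjoint paths of two wires as its capacity.

Put $F=kUW$ and $\Gamma=\ell\omega$. Every $st$-path contains exactly $\Gamma$ gates.

If the formula is satisfiable, take $U$ times a full flow. A load of $UW$ can be sent through a gadget by saturating all of its edges. Every used gate then carries $U$ units, so $\Gamma F/U$ gates are used.

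Suppose that the formula is unsatisfiable and the gadget is sparse. We may assume that $f$ is integral, since the edges used by any flow support an integral flow of at least the same value.

After division by $U$, the flow $f$ induces a flow in the block. Call a gadget copy *light* if $f$ sends at most $\theta UW=\sigma W/\omega$ units through it. By Lemma 5.4, the light copies carry at least $(1-2\delta)\ell|f|$ in total.

Consider a light copy that carries $w$ units. The flow uses exactly $(\omega-1)w$ of its matching edges. These are spanned by the used nodes, of which there are at most $\omega w\le\sigma W$. By sparsity, the number of used gates in the copy is at least
$$\frac{(\omega-1)w}{1+\delta}\ge(1-2\delta)\omega w .$$
Summing over the light copies gives at least $(1-2\delta)^2\Gamma|f|\ge(1-\epsilon)\Gamma|f|$ gates. ∎

We record three properties of $N$ for later use.

- The edges at $s$ are exactly $F$ wires, and so are the edges at $t$.
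- Apart from the gate itself, the tail of a gate has exactly $U$ edges, all entering wires. Its head has exactly $U$ other edges, all leaving wires.
- Every wire has an endpoint that is the middle vertex of a path of two wires.

## 6.3 Undirected networks

We enforce directions by auxiliary flow from $s$ and to $t$, in the spirit of [CKLN13]. The version below needs no new capacity values.

**Lemma 6.4** *From $N$ one can construct an undirected network $N'$ and an integer $F'$ with the following properties. The network $N'$ has the same gates, all its other edges have capacity 1, and no flow in it has value above $F'$. Flows of value $F$ in $N$ correspond to flows of value $F'$ in $N'$ that use the same gates.*

**Proof:** Consider a wire $(u,v)$ with $u\ne s$ and $v\ne t$. Replace it by two new vertices $w,w'$ and the unit edges
$$\{u,w\},\quad\{v,w\},\quad\{w,t\},\quad\{s,w'\},\quad\{w',v\}.$$
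Drop the directions of all other edges. Let $F'$ be $F$ plus the number of replaced wires. Then $F'$ is the total capacity at $s$, and also at $t$.

Let $f$ be a flow of value $F$ in $N$. For each replaced wire, send one unit from $s$ through $w'$ to $v$, and one unit from $w$ to $t$. Send $f(u,v)$ from $u$ to $w$, and $1-f(u,v)$ from $v$ to $w$. The result has value $F'$.

Conversely, a flow of value $F'$ saturates all edges at $s$ and $t$. If $z$ is the net flow from $u$ to $w$, then the net flow from $v$ to $w$ is $1-z$. The capacities force $0\le z\le1$. Setting $f(u,v)=z$ preserves conservation. The net flow on a gate equals the flow on the wires entering its tail, so it is nonnegative. Thus $f$ is a flow of value $F$ in $N$. ∎

## 6.4 Proof of Theorem 6.1

**Proof:** Since $\epsilon$ is arbitrary, it suffices to exclude the ratio $(1-2\epsilon)U$ for $\epsilon<1/2$. Apply Lemma 6.3 with $\epsilon$ and $\gamma/2$. In the directed case use $N$ with target value $F$. In the undirected case use $N'$ with target value $F'$.

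Let $m_0$ be the number of edges that are not gates. Subdivide every gate into $S=\lceil m_0/\epsilon\rceil$ edges of capacity $U$, and give all edges price 1. Put $\Pi=S\Gamma F/U$, and note that $\Pi\ge S$.

For a satisfiable formula, the maximum flow has the target value and can be attained at a price of at most $\Pi+m_0\le(1+\epsilon)\Pi$. For an unsatisfiable formula and a sparse gadget, every flow of the target value has price at least $(1-\epsilon)U\Pi$.

Run the assumed algorithm. Accept if its flow has the target value and price less than $(1-\epsilon)U\Pi$. Satisfiable formulas are always accepted, because $(1-2\epsilon)(1+\epsilon)<1-\epsilon$. Unsatisfiable formulas are rejected whenever the gadget is sparse. This proves part 1.

For part 2, the network has at most $\nu^{c'}$ vertices for every $U$ allowed in Lemma 6.3, where the integer $c'$ depends only on $\epsilon$ and $\gamma$. Set $n=\nu^{c'}$ and $U=U(n)$. This choice is allowed, since $U(n)\le2^{\log^{1-\gamma/2}\nu}$. Pad the network to $n$ vertices with isolated vertices.

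The test above now places SAT in $coRP$. It follows that $coNP\subseteq RP\subseteq NP\subseteq coRP\subseteq coNP$, and hence $NP=ZPP$. ∎

# 7 Hardness results for ICF

In this section we remove the edge capacities. Both proofs use the textbook device of representing a capacity by a supply and a demand (see [AMO93]).

## 7.1 Unit supplies and demands

**Theorem 7.1** *For every constant $0<\gamma<1$, U-ICF in directed acyclic networks with uniform edge prices has no $2^{\log^{1-\gamma} n}$-approximation, unless $P=NP$.*

**Proof:** Take the chain of Theorem 4.1 for $\gamma/3$. Apply Lemma 5.2 with $1/\eta=2^{\lceil\log^{1-\gamma/2}\nu\rceil}$. For an unsatisfiable formula the chain is $\eta^{-c}$-blocked, so $G_\eta$ is $(T-1,\eta)$-thin.

Let $G_\eta$ have $k$ inputs. Join $s$ to the inputs and the outputs to $t$ by edges of capacity $D$, and put $F=kD$. Replace every edge that is not a hub by paths of two wires, as before. For a satisfiable formula, some flow of value $F$ uses $kT$ hubs. Otherwise, thinness shows that every such flow uses at least $k/\eta$ hubs.

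Replace every wire $e=(u,v)$ by a unit source $s_e$, a unit sink $t_e$, and the edges
$$(u,t_e),\qquad(s_e,v),\qquad(s_e,t_e).$$
Attach $F$ unit sources to $s$ and $F$ unit sinks to $t$. Make all capacities infinite. Let $x$ be the number of sources, which is also the number of sinks.

A flow of value $x$ saturates every source and every sink. So $(u,t_e)$ and $(s_e,v)$ both carry 1 minus the flow on $(s_e,t_e)$. Hence flows of value $x$ correspond to $st$-flows of value $F$ that use the same hubs.

The new graph is acyclic. Indeed, no cycle contains a source or a sink, and the edges that avoid them are the vertex-disjoint hubs.

Let $S$ be the number of edges that are not hubs. Subdivide every hub into $S$ edges, and give all edges price 1. For a satisfiable formula the optimum is at most $2kTS$. For an unsatisfiable formula, either the instance is infeasible, which can be tested in polynomial time, or the optimum is at least $kS/\eta$. Since $n\le\nu^{O(1)}$, the gap $1/(2T\eta)$ exceeds $2^{\log^{1-\gamma} n}$. ∎

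## 7.2 Transportation instances

**Theorem 7.2** *Both parts of Theorem 6.1 also hold for transportation instances with prices in $\{0,1\}$ and with supplies and demands in $\{1,U\}$.*

**Proof:** Start from the network $N$ of Lemma 6.3. For every wire $e$, create a unit source $s_e$ unless $e$ enters $t$, and a unit sink $t_e$ unless $e$ leaves $s$. Add the edge $(s_e,t_e)$ if both exist. Add the edge $(s_e,t_{e'})$ whenever the head of the wire $e$ is the tail of the wire $e'$. All these edges have price 0.

For every gate, merge the sources of its $U$ entering wires into one source of supply $U$. Merge the sinks of its $U$ leaving wires into one sink of demand $U$. Join the two by an edge of price 1. The total supply equals the total demand.

Given a solution, define $f(e)$ to be 1 minus the flow on $(s_e,t_e)$. For wires at $s$ or $t$, put $f(e)=1$. Every wire has a middle vertex as an endpoint, so at most one of $s_e,t_e$ was merged. Hence $0\le f(e)\le1$.

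Consider a vertex of $N$ other than $s$, $t$ and the endpoints of gates. Its inflow and outflow under $f$ both equal the total flow on the edges $(s_e,t_{e'})$ created for that vertex.

Now consider a gate. Its edge of price 1 carries $U-\sum_e(1-f(e))=\sum_ef(e)$, where the sum may be taken over either the entering or the leaving wires. Let $f$ have this value on the gate. Then $f$ is a flow of value $F$ in $N$, and the price of the solution is the number of gates that $f$ uses.

Conversely, a path decomposition of a flow of value $F$ in $N$ determines the amounts on the edges $(s_e,t_{e'})$. The formulas above determine the other amounts, and give a solution whose price is the number of used gates.

The optimum is therefore at most $\Gamma F/U$ for a satisfiable formula. For an unsatisfiable formula and a sparse gadget, every solution has price at least $(1-\epsilon)\Gamma F$. Reject infeasible instances, and conclude as in Section 6.4. ∎
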